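# The Sharp Linear Bound for Sum-up Rounding with Vanishing Constraints on Typical Refinements of a Generic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding with vanishing constraints and $M$ modes has a worst-case integrality gap of about $M/2$ times the mesh size. The examples that attain it are adapted to the grid. We instead fix a relaxed control with $S$ arcs and cut every arc into $k$ equal intervals. Under a rational independence condition, which almost every piecewise constant control satisfies, the scaled deviations at the ends of the arcs have a limit distribution over $k$. We show that the supremum of the mean terminal deviation lies between $\frac{M-1}{12}-\frac1{8M}$ and $\frac{M-1}{12}$. If $S\le M^4$, the gap is at most $M/12+O(\sqrt{\log M})$ mesh sizes outside a set of $k$ of upper density $1/M$. A matching lower bound holds for almost every member of an open family of controls with three active modes per arc. With two active modes per arc, the linear term disappears.

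*Key words and phrases.* Mixed-integer optimal control, sum-up rounding, grid refinement, equidistribution.

## 1. Introduction

Mixed-integer optimal control problems are often solved in two stages. One first replaces the choice among modes $v_1,\dots,v_M$ by convex weights $\alpha(t)$ and optimizes subject to

$$\dot x=\sum_{i=1}^M\alpha_i f(x,u,v_i),\qquad 0\le \alpha_i\,c(x,u,v_i),\quad 1\le i\le M .$$

One then rounds $\alpha$ to a binary control $\omega$ on a grid of mesh size $\bar\Delta$. The inequalities are vanishing constraints, and they are the reason to select only modes of positive weight. The error in the state is controlled by an estimate

$$\sup_{t\in[0,1]}\Big\|\int_0^t\alpha-\omega\Big\|_\infty\le C\bar\Delta. \tag{P}$$

Without vanishing constraints, Sager, Bock and Diehl [16] proved (P) for sum-up rounding. Kirches, Lenders and Manns [11] showed that the best constant for this algorithm is of order $\log M$. For the variant (SUR-SOS-VC), which selects only modes of positive weight, Manns, Kirches and Lenders [14] proved (P) with $C=\lfloor M/2\rfloor$.

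On equidistant grids, (SUR-SOS-VC) is the greedy rule of the carpool problem and of online apportionment. There the exact worst-case constant is $(M-1)/2$, and no deterministic online rule does better; see Coppersmith et al. [7] and Cembrano et al. [6]. Rules that see the whole control achieve $C=1$ on such grids [5, 6]. For two active modes per interval, Ajtai et al. [3] and Bansal et al. [4] studied the dependence on the number of intervals and obtained polylogarithmic bounds for random inputs.

These lower bounds choose the control once the grid is known, and they rely on ties or near-ties at prescribed grid points. When (P) is applied, the order is reversed: $\alpha$ is computed first, and the rounding grid is refined afterwards. One may therefore hope that refinement destroys the linear growth in $M$.

### 1.1. Contributions

We show that the linear growth survives, and we determine its rate. For generic controls with polynomially many arcs and for most refinements, the constant of [14] improves by a factor of asymptotically six, and by no more. The grids are assumed to contain the endpoints of the arcs. To our knowledge, neither the upper nor the lower bound was known in this setting.

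The linear term is caused by a systematic bias. On an arc with three active modes, sum-up rounding tends to select a mode of very small weight too early. Under vanishing constraints, the biases of successive arcs can be stacked into a staircase of slope $1/6$. Our main estimate shows that no arc, however many modes it has, sustains a steeper one.

Several tools come from earlier work:

- Averaging over $k$ under rational independence follows the study of apportionment methods by Janson [9] and Janson and Linusson [10].
- For constant inputs, Lemma 4.2 is essentially a special case of the invariant tile theorem of Adler et al. [2]. We give a direct proof that allows varying inputs.
- Lemma 4.1(1) is the classical cup game argument [1, 8].
- The two potentials of Section 4.4 also appear in [13, 15].
- The sweeps of Section 5 are modeled on the staircase construction in [14].

### 1.2. Structure of the Article

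Section 2 fixes the notation, and Section 3 states the results. Section 4 derives the limit distribution and the upper bounds. Section 5 constructs the controls for the lower bound and examines the hypotheses. Section 6 concludes, and Appendix A contains two computations.

## 2. Notation

Let $M\ge2$ and $[n]:=\{1,\dots,n\}$. We write $H_n:=\sum_{r=1}^n1/r$, with $H_0=0$. The unit vectors of $\mathbb R^M$ are $e_i$, and $x(I):=\sum_{i\in I}x_i$ for $I\subset[M]$.

For $\emptyset\ne F\subset[M]$, let

$$W_F:=\{x\in\mathbb R^M: x(F)=0,\ x_i=0\text{ for }i\notin F\},\qquad \mathbb T_F:=W_F/(W_F\cap\mathbb Z^M).$$

The quotient map is $\pi$. The coordinates in $F\setminus\{\min F\}$ identify $\mathbb T_F$ with $(\mathbb R/\mathbb Z)^{|F|-1}$. We denote the orthogonal projection onto $W_F$ by $Q_F$ and put $P_F:=\mathrm{Id}-Q_F$. Thus $P_F$ replaces the entries in $F$ by their average. We also use

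$$\Psi_F(c):=\sum_{i,j\in F,\ i<j}|c_i-c_j|,\qquad \Psi:=\Psi_{[M]} .$$

The upper density of $A\subset\mathbb N$ is $\bar d(A):=\limsup_K|A\cap[K]|/K$. The lower density is defined with $\liminf$.

A *relaxed control* is a measurable map $\alpha:[0,1]\to[0,1]^M$ with $\sum_i\alpha_i=1$. For a grid $0=t_0<\dots<t_N=1$, let $h_n:=t_n-t_{n-1}$, and let $a_n$ be the mean of $\alpha$ on $(t_{n-1},t_n)$. The control deviation is $\phi(t):=\int_0^t\alpha-\omega$.

## 3. Statement of the Results

**Definition 3.1** (SUR-SOS-VC, [11, 14]). For $n=1,\dots,N$, the algorithm sets $\omega:=e_i$ on $(t_{n-1},t_n)$, where $i$ maximizes $\phi_i(t_{n-1})+h_na_{n,i}$ among the indices with $a_{n,i}>0$. Ties are broken by any fixed rule.

**Definition 3.2** (Arcs and refinements). A relaxed control has *$S$ arcs* if there are points $0=\tau_0<\dots<\tau_S=1$ and sets $F_s\subset[M]$ with the following properties:

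1. On $(\tau_{s-1},\tau_s)$, we have $\alpha_i>0$ a.e. for $i\in F_s$ and $\alpha_i=0$ for $i\notin F_s$.
2. The limit $\beta^s:=\lim_{t\uparrow\tau_s}\alpha(t)$ exists.

The *$k$-th refinement* cuts each arc into $k$ equal intervals. Let $\bar\Delta_k$ be its mesh size, and let $\phi^k$ be the deviation produced on it by (SUR-SOS-VC). We set

$$Y^k_s:=\frac{\phi^k(\tau_s)}{\bar\Delta_k},\qquad \Gamma_k:=\frac1{\bar\Delta_k}\sup_{t\in[0,1]}\|\phi^k(t)\|_\infty .$$

Thus $\Gamma_k$ is the best constant in (P) for the given control and grid.

**Definition 3.3** (Generic controls). Let $\mu^s$ be the mean of $\alpha$ on arc $s$. A control with $S$ arcs is *generic* if the following conditions hold.

- (G1) For each $s$, the numbers $\beta^s_i$, $i\in F_s$, are linearly independent over $\mathbb Q$.
- (G2) The number $1$ and all the numbers $\mu^s_i$, with $s\in[S]$ and $i\in F_s\setminus\{\min F_s\}$, are linearly independent over $\mathbb Q$.

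If $\alpha$ is constant on each arc, then (G2) implies (G1). For prescribed sets $F_s$, almost every such control is generic.

**Theorem 3.4** (Upper bounds). *Let $\alpha$ be generic with $S$ arcs. Then the mean terminal deviation*

$$B(\alpha):=\lim_{K\to\infty}\frac1K\sum_{k=1}^KY^k_S$$

*exists, and the following hold for all $L>0$.*

1. *For all $I\subset[M]$, we have $\sum_{i\in I}B_i(\alpha)\le |I|(M-|I|)/12$. In particular, $\|B(\alpha)\|_\infty\le(M-1)/12$.*
2. *We have $\bar d\{k:\Gamma_k\ge\frac{M-1}{12}+2+L\}\le3MS\,e^{-L^2/100}$.*
3. *If $|F_s|\le2$ for all $s$, then $B(\alpha)=0$ and $\bar d\{k:\Gamma_k\ge\frac12+L\}\le2MS\,e^{-L^2}$.*

**Definition 3.5** (Sweep controls). Let $M\ge3$, $R\in\mathbb N$ and $0<\delta<1$. An *$(R,\delta)$-sweep control* has $S=R(M-2)$ arcs of equal length. Its sets $F_s$ run $R$ times through the list

$$\{j,j+1,j+2\},\qquad j=M-2,M-3,\dots,1 .$$

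On an arc with $F_s=\{j,j+1,j+2\}$, these three entries of $\beta^s$ are positive and satisfy

$$\beta^s_{j+1}+\beta^s_{j+2}/\beta^s_{j+1}<\delta/12. \tag{3.1}$$

The sweep controls that are constant on each arc form a nonempty open subset of a product of $S$ triangles. Almost all of them are generic.

**Theorem 3.6** (Lower bound). *Let $\alpha$ be a generic $(R,\delta)$-sweep control, and let $q:=(1-\delta)(1-e^{-4R/M^2})$. Then*

$$\sum_{i\le l}B_i(\alpha)\ge q\,(M-l)\Big(\frac l{12}-\frac1{8M}\Big),\qquad 1\le l\le M. \tag{3.2}$$

*Moreover, for all $L>0$,*

$$\bar d\Big\{k:\ -Y^k_{S,M}\le q\Big(\frac{M-1}{12}-\frac1{8M}\Big)-L\Big\}\le e^{-3L^2/7}. \tag{3.3}$$

**Corollary 3.7** (The sharp constant). *Let $M\ge3$.*

1. *With the supremum taken over all generic controls,*
$$\frac{M-1}{12}-\frac1{8M}\le\sup_\alpha\|B(\alpha)\|_\infty\le\frac{M-1}{12}.$$
2. *Every generic control with at most $M^4$ arcs satisfies $\Gamma_k\le\frac{M-1}{12}+30\sqrt{\ln M}$ outside a set of upper density at most $1/M$.*
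3. *Every generic $(\lceil M^2\ln M\rceil,1/M)$-sweep control has at most $M^4$ arcs. It satisfies $\Gamma_k\ge\frac{M-1}{12}-3\sqrt{\ln M}$ outside a set of upper density at most $1/M$.*

**Remark 3.8.** The deviation is visible in the state. Consider the scalar system $\dot x=v$ with $v_i=i/M$. The terminal state of the rounded control exceeds the relaxed one by $\frac1M\sum_{l}\sum_{i\le l}\phi^k_i(1)$. For a generic sweep control, Theorem 3.4(1) and (3.2) place the mean of this error, in units of $\bar\Delta_k$, between $q\big(\frac{M^2-1}{72}-\frac1{16}\big)$ and $\frac{M^2-1}{72}$.

## 4. (SUR-SOS-VC) Has Typical Constant at Most $(M-1)/12$

This section proves Theorem 3.4. We first show that, in the limit, each arc averages the deviations of its active modes and adds an independent random vector. We then bound the mean of that vector and sum over the arcs.

### 4.1. Elementary properties of rounding steps

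Fix $F\subset[M]$ with $\kappa:=|F|\ge1$. An *$F$-trajectory* is a sequence

$$x_n=x_{n-1}+a_n-e_{i_n},\qquad i_n\in\operatorname*{arg\,max}_{i\in F}\,(x_{n-1}+a_n)_i ,$$

whose *inputs* $a_n$ are probability vectors supported in $F$. Along a trajectory, $P_Fx_n$ is constant, and $Q_Fx_n$ is an $F$-trajectory in $W_F$.

Let $\lambda_s\in(0,1]$ be the length of arc $s$ divided by the length of the longest arc. At the grid points of arc $s$, the vectors $\phi^k/(\lambda_s\bar\Delta_k)$ form an $F_s$-trajectory. Every component of $\phi^k$ is monotone between grid points, so only grid points matter for $\Gamma_k$.

**Lemma 4.1.** *Let $(x_n)$ be an $F$-trajectory.*

1. *Let $u_j\ge u_{j+1}+\frac1{j+1}$ for $1\le j<\kappa$. If the inequalities $x(I)\le|I|u_{|I|}$, $\emptyset\ne I\subset F$, all hold for $x_0$, then they hold for every $x_n$.*
2. *If $x_0\in W_F$, then $x_{n,i}\ge\min\{x_{0,i}+\sum_{m\le n}a_{m,i},\ \frac1\kappa-1\}$ for $i\in F$.*
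3. *We have $\|x_n\|_\infty\le\|x_0\|_\infty+H_\kappa-1$.*

*Proof.* (1) Let $y:=x_{n-1}+a_n$ and $j:=|I|$. If $i_n\in I$, the sum over $I$ does not increase. Otherwise $y_{i_n}\ge y_i$ for all $i\in I$, and hence

$$\frac{x_n(I)}j=\frac{y(I)}j\le\frac{y(I\cup\{i_n\})}{j+1}\le u_{j+1}+\frac1{j+1}\le u_j .$$

(2) Since $y(F)=1$, the selected entry is at least $\frac1\kappa-1$ after the step. An entry that is not selected increases by its input.

(3) For the upper bound, apply (1) with $u_j=\|x_0\|_\infty+H_\kappa-H_j$. For the lower bound, apply (2) to $Q_Fx_n$. This gives

$$\min_ix_{n,i}\ge\min_ix_{0,i}-(1-\tfrac1\kappa), \tag{4.1}$$

and $1-\frac1\kappa\le H_\kappa-1$. ∎

### 4.2. Deriving the limit distribution

We call a probability vector $\beta$ with support $F$ *nonresonant* if its entries in $F$ are linearly independent over $\mathbb Q$. The next lemma shows that, for inputs approaching such a vector, the endpoint of a long trajectory is asymptotically determined by its class in $\mathbb T_F$.

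**Lemma 4.2.** *Let $\beta$ be nonresonant. There are a null set $Z\subset\mathbb T_F$ and a measurable map $\Xi_\beta:\mathbb T_F\to W_F$ with the following properties.*

1. *We have $\pi(\Xi_\beta(\theta))=\theta$ for all $\theta$. If $x\in W_F$ and $\|x\|_\infty<1/\kappa$, then $\Xi_\beta(\pi(x))=x$.*
2. *Let $(x^\nu_n)_{0\le n\le k_\nu}$, $\nu\in\mathbb N$, be $F$-trajectories in $W_F$ with bounded starting points and $k_\nu\to\infty$. Assume that $\sum_na^\nu_{n,i}\to\infty$ for all $i\in F$, and that $a^\nu_{k_\nu-m}\to\beta$ for each fixed $m\ge0$. If $\pi(x^\nu_{k_\nu})\to\theta\notin Z$, then $x^\nu_{k_\nu}\to\Xi_\beta(\theta)$.*

*Proof.* The case $\kappa=1$ is trivial, so let $\kappa\ge2$. A step with input $a$ adds $\pi(a-e_{\min F})$ to the class of the state, whichever index is selected. Put $\rho:=\pi(\beta-e_{\min F})$. By Kronecker's theorem, the positive multiples of $\rho$ are dense in $\mathbb T_F$, and so are the negative ones.

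The map $\pi$ is injective on the open set $U:=\{x\in W_F:\|x\|_\infty<1/\kappa\}$. Given $\theta$, let $p\ge0$ be minimal such that $\theta-p\rho=\pi(u)$ for some $u\in U$. Define $\Xi_\beta(\theta)$ as the result of $p$ steps from $u$ with input $\beta$, with ties going to the smallest index. This map is measurable and satisfies (1).

Let $Z$ consist of the classes $\pi(x)$ for which $x_i-x_j-m(\beta_i-\beta_j)\in\mathbb Z$ for some $m\in\mathbb Z$ and distinct $i,j\in F$. This is a null set. If $\theta\notin Z$, no tie occurs in the $p$ steps.

To prove (2), put $z^\nu:=x^\nu_{k_\nu-p}$. Then $\pi(z^\nu)\to\pi(u)$, so there are $u^\nu\to u$ in $W_F$ with $z^\nu-u^\nu\in\mathbb Z^M$. For large $\nu$ we have $u^\nu\in U$, and Lemma 4.1(2) gives $z^\nu_i\ge\frac1\kappa-1$ for $i\in F$. The entries of $z^\nu-u^\nu$ are then integers greater than $-1$ with sum zero, so they all vanish.

Hence $z^\nu\to u$. The remaining $p$ inputs converge to $\beta$, and the limiting steps have no ties. The selected indices therefore agree with the limiting ones for large $\nu$, and $x^\nu_{k_\nu}\to\Xi_\beta(\theta)$. ∎

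Let $\xi_\beta:=\Xi_\beta(\theta)$, where $\theta$ is uniformly distributed on $\mathbb T_F$.

**Corollary 4.3.** *Almost surely, $\xi_\beta$ lies in the closure of the $F$-trajectory that starts at $0$ and has constant input $\beta$.*

*Proof.* For $\theta\notin Z$, choose $k_\nu\to\infty$ with $k_\nu\rho\to\theta$ and apply Lemma 4.2(2). ∎

In particular, $\|\xi_\beta\|_\infty\le H_\kappa-1$ almost surely. We call $b(\beta):=\mathbb E\,\xi_\beta$ the *bias* of $\beta$. For $\kappa=2$, the two active entries of $\xi_\beta$ are $\pm u$, with $u$ uniform on $[-\frac12,\frac12]$, and the bias is zero.

We abbreviate $P_s:=P_{F_s}$ and $Q_s:=Q_{F_s}$.

**Theorem 4.4** (Limit distribution). *Let $\alpha$ be generic, and let $k$ be uniform on $[K]$. As $K\to\infty$, the tuple $(Y^k_s)_{0\le s\le S}$ converges in distribution to the tuple defined by*

$$X_0=0,\qquad X_s=P_sX_{s-1}+\lambda_s\xi_s , \tag{4.2}$$

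*where $\xi_1,\dots,\xi_S$ are independent and $\xi_s$ has the law of $\xi_{\beta^s}$.*

*Proof.* Let $\mathbb T:=\prod_s\mathbb T_{F_s}$, and define $\vartheta^k\in\mathbb T$ by $\vartheta^k_s:=\pi\big(k(\mu^s-e_{\min F_s})\big)$. By (G2) and Weyl's theorem [12, Ch. 1, §6], this sequence is equidistributed in $\mathbb T$.

For $\vartheta\in\mathbb T$, define $X_0:=0$ and

$$\theta_s:=\pi(Q_sX_{s-1}/\lambda_s)+\vartheta_s,\qquad X_s:=P_sX_{s-1}+\lambda_s\Xi_{\beta^s}(\theta_s).$$

If $\vartheta$ is uniform, then $\theta_s$ is uniform conditionally on $\vartheta_1,\dots,\vartheta_{s-1}$. The $\theta_s$ are therefore independent and uniform, and $(X_s)$ has the law (4.2). Almost every $\vartheta$ is *good*, meaning that each $\theta_s$ avoids the null set of Lemma 4.2.

Let $\vartheta$ be good, and suppose that $k_\nu\to\infty$ and $\vartheta^{k_\nu}\to\vartheta$. We show by induction on $s$ that $Y_s^{k_\nu}\to X_s(\vartheta)$. On arc $s$, the trajectory $Q_s\phi^k/(\lambda_s\bar\Delta_k)$ starts at $Q_sY^k_{s-1}/\lambda_s$. Its inputs sum to $k\mu^s$, and any fixed number of final inputs converge to $\beta^s$. The class of its endpoint is $\pi(Q_sY^k_{s-1}/\lambda_s)+\vartheta_s^k$, which tends to $\theta_s$ along $k_\nu$. Lemma 4.2(2) and the identity $P_sY^k_s=P_sY^k_{s-1}$ complete the induction.

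Finally, for $k$ uniform on $[K]$, the pair $(1/k,\vartheta^k)$ converges in distribution to $(0,\vartheta)$ with $\vartheta$ uniform. By Skorokhod's representation theorem, we may assume that the convergence is almost sure. The previous paragraph then gives $Y^k\to X(\vartheta)$ almost surely. ∎

By Lemma 4.1(3), the tuples $Y^k$ are bounded uniformly in $k$. Hence $B(\alpha)$ exists and equals $\mathbb EX_S$. The portmanteau theorem gives

$$\bar d\{k:Y^k\in A\}\le\mathbb P(X\in A)\quad\text{for closed }A. \tag{4.3}$$

For open $A$, the lower density is at least $\mathbb P(X\in A)$.

**Remark 4.5.** Condition (G2) was used only for equidistribution. Fix any strictly increasing integer sequence $k_m$, for example $k_m=2^m$. By Weyl's metric theorem [12, Ch. 1, Theorem 4.1] and Weyl's criterion, $(\vartheta^{k_m})_m$ is equidistributed for almost all $(\mu^s)_s$. For almost every control that is constant on its arcs, Theorems 3.4 and 3.6 therefore also hold with means and densities taken over $m$.

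### 4.3. Bounding the bias of one arc

Let $\beta$ be nonresonant. In this subsection we relabel the modes so that $F=[\kappa]$ and $\beta_1>\dots>\beta_\kappa$.

**Lemma 4.6.** *The inequalities*

$$x_j-x_i\le1\quad(i<j\le\kappa), \tag{4.4}$$

$$\sum_{i<j}(x_i-x_j)\le j-1\quad(j\le\kappa) \tag{4.5}$$

*hold along the trajectory from $0$ with constant input $\beta$. Hence they hold almost surely for $\xi_\beta$.*

*Proof.* Suppose that $x$ satisfies both families. Put $y:=x+\beta$ and $x':=y-e_l$, where $l$ is the selected index. Since $\beta$ is decreasing, $y$ satisfies (4.4). For $x'$, only the case $i=l$ of (4.4) needs checking, and it follows from $y_j\le y_l$.

For (4.5) there are three cases.

- If $l<j$, the left side changes by $\sum_{i<j}(\beta_i-\beta_j)-1<0$.
- If $l=j$, each summand equals $y_i-y_j+1\le1$.
- If $l>j$, each summand equals $y_i-y_j\le y_l-y_j\le1$, by (4.4) for $y$.

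The last assertion follows from Corollary 4.3. ∎

We combine these inequalities with the fact that $\xi_\beta$ is uniform modulo the lattice.

**Proposition 4.7** (Bias of an arc). *For $I\subset F$ with $j:=|I|\ge1$,*

$$\sum_{i\in I}b_i(\beta)\le j\sum_{r=j+1}^{\kappa}\frac{r-2}{2r(r-1)}\le\frac{j(\kappa-j)}{12}.$$

*Proof.* We may assume $j<\kappa$, and we write $\xi:=\xi_\beta$. List the elements of $F\setminus I$ as $l_{j+1}<\dots<l_\kappa$. Put $J_j:=I$, $J_r:=J_{r-1}\cup\{l_r\}$ and $\sigma_r:=\xi(J_r)$.

The set $J_{r-1}$ contains all indices below $l_r$. We apply (4.5) to these indices and (4.4) to each of its other elements. This gives $\sum_{i\in J_{r-1}}(\xi_i-\xi_{l_r})\le r-1$, that is,

$$\sigma_{r-1}\le\frac{r-1}r(\sigma_r+1),\qquad j<r\le\kappa. \tag{4.6}$$

The map $\pi(x)\mapsto(x(J_r)\bmod1)_{j\le r<\kappa}$ is a continuous surjective homomorphism from $\mathbb T_F$ to $(\mathbb R/\mathbb Z)^{\kappa-j}$. Since $\pi(\xi)$ is uniform, the residues of $\sigma_j,\dots,\sigma_{\kappa-1}$ modulo $1$ are independent and uniform.

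Set $\bar\sigma_\kappa:=\sigma_\kappa=0$. Recursively, let $\bar\sigma_{r-1}$ be the largest element of $\sigma_{r-1}+\mathbb Z$ that does not exceed $\frac{r-1}r(\bar\sigma_r+1)$. By (4.6) and downward induction, $\sigma_r\le\bar\sigma_r$ for all $r$.

The variable $\bar\sigma_r$ depends only on the residues of $\sigma_r,\dots,\sigma_{\kappa-1}$. Given these residues, $\bar\sigma_{r-1}$ is uniform on the interval of length one with right endpoint $\frac{r-1}r(\bar\sigma_r+1)$. Therefore

$$\frac{\mathbb E\bar\sigma_{r-1}}{r-1}=\frac{\mathbb E\bar\sigma_r}r+\frac1r-\frac1{2(r-1)}=\frac{\mathbb E\bar\sigma_r}r+\frac{r-2}{2r(r-1)} .$$

Summation proves the first inequality. The second holds because, for every integer $r\ge2$,

$$\frac1{12}-\frac{r-2}{2r(r-1)}=\frac{(r-3)(r-4)}{12r(r-1)}\ge0 .\qquad∎$$

**Lemma 4.8.** *Write $\xi=\xi_\beta$ and $b=b(\beta)$. For all $c\in\mathbb R^M$:*

1. $\langle c,b\rangle\le\Psi_F(c)/12$;
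2. $\mathbb Ee^{\langle c,\xi-b\rangle}\le\exp\big(\tfrac12(\kappa-H_\kappa)\|Q_Fc\|_2^2\big)$;
3. $\mathbb Ee^{\langle c,\xi\rangle}\le\exp\big(\Psi_F(c)/12+25\|Q_Fc\|_2^2\big)$.

*Proof.* Suppose that $z\in W_F$ satisfies $z(I)\le|I|(\kappa-|I|)/12$ for all $I\subset F$. With $I_t:=\{i\in F:c_i>t\}$, we have

$$\langle c,z\rangle=\int_{\mathbb R}z(I_t)\,dt\le\frac1{12}\int_{\mathbb R}|I_t|(\kappa-|I_t|)\,dt=\frac{\Psi_F(c)}{12}. \tag{4.7}$$

By Proposition 4.7, this applies to $z=b$ and proves (1).

Lemma 4.1(1) and Corollary 4.3 show that, almost surely,

$$\xi(I)\le|I|(H_\kappa-H_{|I|})\quad\text{for all }I\subset F. \tag{4.8}$$

By Lemma A.1, $\|\xi\|_2^2\le\kappa-H_\kappa$, and so $|\langle c,\xi\rangle|\le\sqrt{\kappa-H_\kappa}\,\|Q_Fc\|_2$. Hoeffding's lemma gives (2).

For $\kappa\le50$, (3) follows from (1) and (2). Now let $\kappa>50$. The difference $H_\kappa-H_j$ is the sum of the $\kappa-j$ smallest of the numbers $\frac12,\dots,\frac1\kappa$. Thus

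$$H_\kappa-H_j\le(\kappa-j)\frac{H_\kappa-1}{\kappa-1}\le(\kappa-j)\frac{\ln\kappa}{\kappa-1}\le\frac{\kappa-j}{12}.$$

By (4.8), the estimate (4.7) now applies to $z=\xi$ itself, which proves (3). ∎

### 4.4. Summing over the arcs

**Proposition 4.9.** *Let $(X_s)$ be as in (4.2), and let $c\ne0$ and $L>0$. Then the following hold for every $s$.*

1. *We have $\mathbb E\langle c,X_s\rangle\le\Psi(c)/12$.*
2. *We have $\mathbb P\big(\langle c,X_s\rangle\ge\Psi(c)/12+L\big)\le\exp\big(-L^2/(100\|c\|_2^2)\big)$.*
3. *If $\kappa\ge2$ and $|F_r|\le\kappa$ for all $r$, then*
$$\mathbb P\big(\langle c,X_s-\mathbb EX_s\rangle\ge L\big)\le\exp\Big(-\frac{L^2}{2(\kappa-H_\kappa)\|c\|_2^2}\Big).$$

*Proof.* Put $c^s:=c$ and $c^{r-1}:=P_rc^r$. The projections are symmetric, so

$$\langle c,X_s\rangle=\sum_{r=1}^s\lambda_r\langle c^r,\xi_r\rangle .$$

Averaging over a set $F$ removes the terms of $\Psi$ with both indices in $F$. By convexity, it does not increase $\sum_{i\in F}|c_i-c_j|$ for any $j\notin F$. Hence $\Psi_{F_r}(c^r)\le\Psi(c^r)-\Psi(c^{r-1})$. Also, $\|Q_rc^r\|_2^2=\|c^r\|_2^2-\|c^{r-1}\|_2^2$. Both relations telescope:

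$$\sum_r\Psi_{F_r}(c^r)\le\Psi(c),\qquad\sum_r\|Q_rc^r\|_2^2\le\|c\|_2^2 .$$

Since $\lambda_r\le1$, Lemma 4.8(1) gives (1). By independence and Lemma 4.8(3), every $\eta>0$ satisfies

$$\mathbb Ee^{\eta\langle c,X_s\rangle}\le\exp\big(\eta\Psi(c)/12+25\eta^2\|c\|_2^2\big).$$

Markov's inequality with $\eta=L/(50\|c\|_2^2)$ gives (2). Part (3) follows in the same way from Lemma 4.8(2), because $\kappa-H_\kappa$ is increasing in $\kappa$. ∎

*Proof of Theorem 3.4.* (1) The indicator vector $c$ of $I$ has $\Psi(c)=|I|(M-|I|)$, so Proposition 4.9(1) applies. Since the entries of $B(\alpha)$ sum to zero, singletons and their complements give the norm bound.

(2) Let $A$ be the closed set of tuples $(z_s)$ for which, for some $s<S$, at least one of the following holds:

- $z_s(I)\ge|I|\big(\frac{M-|I|}{12}+L\big)$ for some $I\ne\emptyset$;
- $-z_{s,i}\ge\frac{M-1}{12}+L$ for some $i$.

Put $\varepsilon:=e^{-L^2/100}$. We may assume $M\varepsilon\le1$, since the claim is trivial otherwise. Proposition 4.9(2) gives

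$$\mathbb P(X\in A)\le S\Big(\sum_{j=1}^M\binom Mj\varepsilon^j+M\varepsilon\Big)\le S\big(e^{M\varepsilon}-1+M\varepsilon\big)\le3MS\varepsilon .$$

By (4.3), it remains to bound $\Gamma_k$ when $Y^k\notin A$. Define

$$u_j:=L+\frac{M-j}{12}+\sum_{r>j}\max\Big\{\frac1r-\frac1{12},0\Big\}.$$

Then $u_j-u_{j+1}\ge\frac1{j+1}$. On arc $s$, Lemma 4.1(1) applies with the numbers $u_j/\lambda_s$, and the entries outside $F_s$ do not change. All entries of $\phi^k/\bar\Delta_k$ are therefore at most

$$u_1=L+\frac{M-1}{12}+H_{12}-\frac{23}{12}<L+\frac{M-1}{12}+2 .$$

By (4.1), they are all greater than $-L-\frac{M-1}{12}-1$.

(3) All biases vanish, so $\mathbb EX_s=0$. Proposition 4.9(3) with $\kappa=2$ gives $\mathbb P(|X_{s,i}|\ge L)\le2e^{-L^2}$. By Lemma 4.1(3), $\Gamma_k\le\max_{s<S}\|Y^k_s\|_\infty+\frac12$. A union bound and (4.3) finish the proof. ∎

## 5. Construction of Extremal Controls

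We first show that three modes almost attain the bounds of Proposition 4.7. We then stack the biases of successive arcs.

### 5.1. One arc with three modes

**Lemma 5.1.** *Let $\beta$ be nonresonant with support $\{1,2,3\}$. Assume that $\varepsilon:=\beta_2+\beta_3/\beta_2<\delta/12$, where $0<\delta<1$. Then $b=b(\beta)$ satisfies*

$$b_1\ge\frac{1-\delta}{12},\qquad b_1+b_2\ge\frac{1-\delta}6 .$$

*Proof.* The assumption implies $\beta_3<\beta_2<\frac1{12}<\beta_1$. Consider the trajectory from $0$ with input $\beta$. By Lemma 4.6, it satisfies $|x_1-x_2|\le1$ and $3x_3=(x_3-x_1)+(x_3-x_2)\le2$.

We claim that $x_3\le\frac13+\beta_2$ after every step that selects $2$ or $3$. If this step or the preceding one selects $3$, then $x_3\le\frac23+2\beta_3-1<0$.

In the remaining case, the current step selects $2$. It has a predecessor, because the first step selects $1$. Index $2$ is never selected twice in a row, since $x_2-x_1\le\beta_2-\beta_1<0$ after its selection. So the predecessor selects $1$.

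Let $y^-$ and $y=y^--e_1+\beta$ be the vectors maximized in these two steps. From $y_2^-\le y_1^-$ we get

$$y_2-y_1\le1-\beta_1+\beta_2<3\beta_2 .$$

Together with $y_3\le y_2$, this yields $1=y_1+y_2+y_3\ge3y_3-3\beta_2$. The new value of $x_3$ is $y_3$, so the claim holds.

Each selection of $1$ increases $x_2-x_1$ by more than $2\beta_2$. There are thus at most $1/\beta_2$ such selections in a row, and during them $x_3$ grows by at most $\beta_3/\beta_2$. Hence $x_3\le\frac13+\varepsilon$ along the whole trajectory.

By Corollary 4.3, the third entry of $\xi_\beta$ is at most $\frac13+\varepsilon$ almost surely. It is also uniform modulo $1$. Therefore $b_3\le\frac13+\varepsilon-\frac12$, which means $b_1+b_2\ge\frac16-\varepsilon$. Proposition 4.7 gives $b_2\le\frac1{12}$, and so $b_1\ge\frac1{12}-\varepsilon$. ∎

### 5.2. Building the staircase

*Proof of Theorem 3.6.* All $\lambda_s$ equal $1$, so $\mathbb EX_s=P_s\mathbb EX_{s-1}+b(\beta^s)$. Let $\sigma_l$ denote the sum of the first $l$ entries of the current mean vector. We always have $\sigma_0=\sigma_M=0$.

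An arc with support $\{j,j+1,j+2\}$ and bias $b$ changes only two of these sums:

$$\sigma_j\leftarrow\frac{2\sigma_{j-1}+\sigma_{j+2}}3+b_j,\qquad\sigma_{j+1}\leftarrow\frac{\sigma_{j-1}+2\sigma_{j+2}}3+b_j+b_{j+1}.$$

Let $\sigma$ and $\sigma'$ be the sums before and after one pass $j=M-2,\dots,1$. When $j$ is processed, $\sigma_{j-1}$ has not yet changed, $\sigma_{j+2}$ already has its final value, and $\sigma_{j+1}$ receives its final value. Lemma 5.1 and (3.1) therefore give

$$\sigma'_l\ge\frac{\sigma_{l-2}+2\sigma'_{l+1}}3+\frac{1-\delta}6\quad(2\le l<M),\qquad\sigma_1'\ge\frac{\sigma_3'}3+\frac{1-\delta}{12}. \tag{5.1}$$

Set $w_0:=0$ and $w_l:=(M-l)\big(\frac l{12}-\frac1{8M}\big)$ for $1\le l\le M$. Suppose that $\sigma\ge\gamma w$ entrywise, where $0\le\gamma\le1-\delta$. Downward induction on $l$, using (5.1) and Lemma A.2, yields

$$\sigma'_l\ge\gamma w_l+\frac{1-\delta-\gamma}{12}\ge\Big(\gamma+\frac{4(1-\delta-\gamma)}{M^2}\Big)w_l,\qquad1\le l<M .$$

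Each pass thus multiplies $1-\delta-\gamma$ by $1-4/M^2$. We start from $\gamma=0$, so after $R$ passes we have $\gamma\ge q$. This proves (3.2).

The case $l=M-1$ reads $-\mathbb EX_{S,M}\ge q\big(\frac{M-1}{12}-\frac1{8M}\big)$. Apply Proposition 4.9(3) with $c=-e_M$ and $3-H_3=\frac76$. Together with (4.3), this gives (3.3). ∎

*Proof of Corollary 3.7.* For (1), use Theorem 3.4(1), and let $\delta\to0$ and $R\to\infty$ in (3.2). For (2), take $L=27\sqrt{\ln M}$ in Theorem 3.4(2).

For (3), note that $(M-2)\lceil M^2\ln M\rceil\le M^4$ and $q\ge1-2/M$. Hence $q\big(\frac{M-1}{12}-\frac1{8M}\big)\ge\frac{M-1}{12}-\frac14$. Now take $L=2\sqrt{\ln M}$ in (3.3) and use $\Gamma_k\ge-Y^k_{S,M}$. ∎

### 5.3. The role of the hypotheses

Exceptional refinements occur in both directions, and genericity cannot be omitted. Part (2) below uses the staircase of [14], and part (3) uses the adversary of [3].

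**Proposition 5.2.** *Let $\varepsilon>0$.*

1. *Every generic control satisfies $\Gamma_k<H_M-1+\varepsilon$ on a set of positive lower density.*
2. *Some generic control with $|F_s|=2$ for all $s$ satisfies $\Gamma_k>\frac{M-1}2-\varepsilon$ on a set of positive lower density.*
3. *If ties go to the smallest index, then some nongeneric control with at most $M^3$ arcs satisfies $\Gamma_k\ge\frac{M-1}4$ for all odd $k$.*

*Proof.* (1) By Lemma 4.2(1), each $\xi_s$ lies in any given neighborhood of $0$ with positive probability. So the open condition $\max_s\|X_s\|_\infty<\varepsilon$ holds with positive probability. Apply Theorem 4.4 and Lemma 4.1(3).

(2) Take arcs of equal length whose supports cycle through $\{l,l+1\}$, $1\le l<M$. If every $\xi_s$ were $(e_l-e_{l+1})/2$, the partial sums of $X_s$ would follow the iteration $\sigma_l\leftarrow(\sigma_{l-1}+\sigma_{l+1}+1)/2$. Starting from zero, they increase to the unique fixed point $\sigma_l=l(M-l)/2$. Choose $S$ so that the final $\sigma_1$ exceeds $\frac{M-1}2-\varepsilon$. Every neighborhood of this choice of $(\xi_1,\dots,\xi_S)$ has positive probability, and Theorem 4.4 applies.

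(3) Take arcs of equal length. On each arc, put weight $\frac12$ on two modes whose deviations are equal at its start. Two steps restore the state, so for odd $k$ the arc acts like a single step. The two entries of $Y^k$ move by $\pm\frac12$, independently of $k$, and $\|Y^k_s\|_2^2=s/2$.

All entries lie in $\frac12\mathbb Z$. As long as $\|Y^k_s\|_\infty<\frac{M-1}4$, two entries coincide and the construction continues. This inequality fails once $s\ge M(M-1)^2/8$. ∎

Although (SUR-SOS-VC) is optimal among deterministic online rules in the worst case on equidistant grids, it is not optimal on typical refinements. Subtracting the bias removes the linear term.

**Proposition 5.3.** *Let $\alpha$ be generic and constant on each arc. Let $\kappa\ge2$ satisfy $|F_s|\le\kappa$ for all $s$. Modify Definition 3.1 so that it maximizes $\phi_i(t_{n-1})+h_n\big(a_{n,i}+b_i(a_n)\big)$. Then the modified rule satisfies, for all $L>0$,*

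$$\bar d\{k:\Gamma_k\ge3\ln\kappa+L\}\le2MS\,e^{-L^2/(2\kappa)} .$$

*Proof.* On arc $s$, the vectors $\phi^k/(\lambda_s\bar\Delta_k)+b(\beta^s)$ form an $F_s$-trajectory. The proof of Theorem 4.4 applies with $\pi(b(\beta^s))$ added to $\theta_s$. It gives (4.2) with $\xi_s-b(\beta^s)$ in place of $\xi_s$, so the new limit has the law of $(X_s-\mathbb EX_s)_s$.

Lemma 4.1(3) and the bound $\|b(\beta^s)\|_\infty\le H_\kappa-1\le\ln\kappa$ give $\Gamma_k\le\max_{s<S}\|Y_s^k\|_\infty+3\ln\kappa$. Now use Proposition 4.9(3) and a union bound. ∎

## 6. Concluding Remarks

For a fixed generic control with polynomially many arcs, typical refinement lowers the leading term of the bound in [14] from $M/2$ to $M/12$. Three active modes per arc suffice to attain the new value, while two produce no linear term. For the mean terminal deviation, the upper and lower bounds differ by $1/(8M)$ for every $M\ge3$.

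The constants in the tail bounds have not been optimized, and we do not claim that the order $\sqrt{\log M}$ of the remainder is optimal. We have not treated grids that miss the endpoints of the arcs, or weights that tend to zero at the end of an arc. In those cases the recursion (4.2) need not hold, and the typical constant remains open.

## Appendix A. Formulas in the Proofs of Lemma 4.8 and Theorem 3.6

**Lemma A.1.** *If $\xi\in W_F$ satisfies (4.8), then $\|\xi\|_2^2\le\kappa-H_\kappa$.*

*Proof.* Put $g_j:=H_\kappa-H_{j-1}=\sum_{r=j}^\kappa1/r$. The decreasing sequence $(g_j-1)_{j\le\kappa}$ has partial sums $j(H_\kappa-H_j)$, so it majorizes $(\xi_i)_{i\in F}$. We have $\sum_jg_j=\kappa$ and

$$\sum_jg_j^2=\sum_{r,r'\le\kappa}\frac{\min\{r,r'\}}{rr'}=\sum_{r\le\kappa}\frac{2r-1}r=2\kappa-H_\kappa .$$

Karamata's inequality gives $\|\xi\|_2^2\le\sum_j(g_j-1)^2=\kappa-H_\kappa$. ∎

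**Lemma A.2.** *The numbers $w_l$ of Section 5.2 satisfy $0\le w_l\le M^2/48$ and*

$$w_1=\frac{w_3}3+\frac1{12},\qquad w_l\le\frac{w_{l-2}+2w_{l+1}}3+\frac16\quad(2\le l<M).$$

*Proof.* The bounds follow from $0\le w_l\le l(M-l)/12$. Next,

$$w_1-\frac{w_3}3=\frac16-\frac{3(M-1)-(M-3)}{24M}=\frac1{12}.$$

The quadratic $g(l):=(M-l)\big(\frac l{12}-\frac1{8M}\big)$ has leading coefficient $-\frac1{12}$. Hence $\frac13\big(g(l-2)+2g(l+1)\big)=g(l)-\frac16$. The last claim follows because $w_l=g(l)$ for $l\ge1$ and $w_0>g(0)$. ∎
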